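\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A Short Proof of Leader-following Consensus with a Time-varying Leader under Measurement Noises}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Shang's mean square consensus
theorem for integrator agents following a leader of velocity
$g(t)v_0(t)$, together with a necessary correction to its statement.
The hypotheses are that the leader reaches every follower, that the
consensus gain $h$ is square integrable but not integrable, and that
$h/g$ stays above an explicit threshold. We show that the position
errors then tend to zero in mean square. The errors in the estimates of
$v_0$ do so for all initial values if and only if $\int_0^\infty
g=\infty$. This condition is absent from the original statement, whose
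proof tacitly uses the stronger condition $\inf g/h>0$. Our proof adds
two scalar moment equations and integrates the sum. It needs no larger
threshold than the original one, and it also covers switching among
finitely many topologies, each having a balanced follower graph and a
leader that reaches every follower.
\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

A basic task in distributed coordination is to make a group of agents
follow a leader that only some of them can observe. When the
observations are noisy, a constant feedback gain keeps feeding noise
into the network. The usual remedy, taken from stochastic
approximation, is a gain $h$ with $\int h=\infty$ and $\int
h^2<\infty$. Such gains were used for discrete-time consensus in
\cite{HM}, for continuous-time average consensus in \cite{LZ}, and for
a leader at rest in \cite{MLZ}.

For a moving leader whose velocity cannot be measured, Hong, Hu and Gao
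\cite{HHG} gave each follower a velocity estimator and proved
convergence in the absence of measurement noise. Shang \cite{S} added
measurement noises and a time-varying gain $h$, allowed directed graphs,
and wrote the leader's velocity as $g(t)v_0(t)$ with a known factor
$g$. Hu and Feng \cite{HF} studied a closely related noisy tracking
model, also by decomposing the velocity. The main result of \cite{S},
Theorem 1, asserts that under Assumptions (A1)--(A4) below both the
position errors and the errors in the estimates of $v_0$ tend to zero in
mean square. Its proof adapts the Lyapunov function of \cite{HHG} and
bounds a block matrix by a Schur complement argument. It then uses
stopping times and Fatou's lemma, a comparison principle, and an
estimate of a convolution integral.

In this paper we replace these steps by one cancellation. If $x^*$ and
$v^*$ denote the two errors, we write down the equations for the second
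moments of $\gamma x^*$ and of $v^*-\gamma x^*$, where $\gamma$ is the
estimator gain. Their cross terms are opposite, so it is enough to add
the two equations and integrate.

The statement in \cite{S} needs one correction: read literally, it is
false when $\int g<\infty$. Its proof requires $\inf g/h>0$, which
agrees with the informal comment in \cite[Remark 5]{S} that $g$ and $h$
are comparable, but does not follow from (A1)--(A4). We prove
convergence of the positions under (A1)--(A4) alone. We prove the full
conclusion when in addition $\int g=\infty$, and show that it fails for
some initial value otherwise. Thus the theorem is obtained for every $g$
for which it is true, including all cases reached by the original
argument.

The tools are classical. Our quadratic form differs from that of
\cite{HHG,S} in one weight (Remark 2). Choosing weights so that cross
terms cancel is familiar from backstepping \cite{KKK}, and a form of the
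same shape is used for Langevin dynamics in \cite{CCBJ}. Variation of
constants has been applied to noisy consensus in, e.g., \cite{CWRHT}.
Reading off limits from an integrated dissipation inequality is the
pattern of Robbins and Siegmund \cite{RS}. Our contribution is the
resulting short proof and the exact condition on $g$. No result of these
works is assumed.

Section 2 recalls the model. Section 3 treats fixed and then switching
topologies. Section 4 gives an explicit counterexample to the
uncorrected statement, and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

We use the model of \cite{S}. The leader $0$ and the followers
$1,\dots,n$ are the vertices of a weighted digraph
$\overline{\mathcal G}$. For $1\le i\le n$ and $0\le j\le n$, the weight
$a_{ij}\ge0$ is positive exactly when there is an arc from $j$ to $i$,
meaning that $i$ observes $j$. Vertex $0$ is called \emph{globally
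reachable} if a directed path leads from it to every follower. The
subgraph $\mathcal G$ on the followers is \emph{balanced} if
$\sum_{j=1}^na_{ij}=\sum_{j=1}^na_{ji}$ for all $i\ge1$. Let $L$ be the
Laplacian of $\mathcal G$, let $B=\mathrm{diag}(a_{10},\dots,a_{n0})$,
and put $H=L+B$. Explicitly,
\begin{equation}
(H\xi)_i=\sum_{j=0}^na_{ij}(\xi_i-\xi_j),\qquad\text{where }\xi_0:=0.
\label{H}
\end{equation}

The leader obeys $\dot x_0=g(t)v_0$, $\dot v_0=a_0(t)$. The followers
know $g$ and $a_0$, but not $v_0$. Follower $i$ updates its position
$x_i$ and its estimate $v_i$ of $v_0$ by
\begin{equation}
\begin{aligned}
\dot x_i&=g(t)v_i+h(t)\sum_{j=0}^na_{ij}\big(x_j-x_i+\sigma_{ji}n_{ji}(t)\big),\\
\dot v_i&=a_0(t)+\gamma h(t)\sum_{j=0}^na_{ij}\big(x_j-x_i+\sigma_{ji}n'_{ji}(t)\big).
\end{aligned}
\label{protocol}
\end{equation}
Here $g,h:[0,\infty)\to(0,\infty)$ are piecewise continuous,
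$\sigma_{ji}\ge0$, and the $n_{ji},n'_{ji}$ are independent standard
white noises. We allow any constant $\gamma>0$, while \cite{S} takes
$0<\gamma<1$.

Let $x^*=(x_i-x_0)_{i=1}^n$, $v^*=(v_i-v_0)_{i=1}^n$ and
$\varepsilon=(x^*,v^*)$. In It\^o form, (\ref{protocol}) gives
\begin{equation}
\begin{aligned}
\mathrm dx^*&=(-hHx^*+gv^*)\,\mathrm dt+hG\,\mathrm dW_1,\\
\mathrm dv^*&=-\gamma hHx^*\,\mathrm dt+\gamma hG\,\mathrm dW_2,
\end{aligned}
\label{error}
\end{equation}
where $W_1,W_2$ are independent standard Brownian motions in
$\mathbb R^n$. The constant matrix $G$ is determined by the weights and
the noise intensities; our results hold for every
$G\in\mathbb R^{n\times n}$. The initial value $\varepsilon(0)$ is
square integrable and independent of $(W_1,W_2)$.

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

Write $\|\cdot\|$ for the Euclidean norm, and $\lambda_{\min}$,
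$\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. With
$P$ as in Lemma 1 below, the assumptions of \cite{S} are the following.

\smallskip
\noindent\textbf{(A1)}\quad Vertex $0$ is globally reachable in $\overline{\mathcal G}$.\\
\textbf{(A2)}\quad $0<\gamma<1$ and $\inf_{t\ge0}\frac{h(t)}{g(t)}>\frac{\lambda_{\max}(P)}{2\gamma(1-\gamma^2)}$.\\
\textbf{(A3)}\quad $\int_0^\infty h(t)\,\mathrm dt=\infty$.\\
\textbf{(A4)}\quad $\int_0^\infty h^2(t)\,\mathrm dt<\infty$.

\smallskip
\noindent In place of (A2) we need only

\smallskip
\noindent\textbf{(A2$'$)}\quad $\inf_{t\ge0}\frac{h(t)}{g(t)}>2\gamma\lambda_{\max}(P)$.

\smallskip
\noindent\textbf{Remark 1.}\quad{\itshape (A2) implies (A2$'$), because
$4\gamma^2(1-\gamma^2)\le1$.}

\bigskip
\noindent{\large\textbf{3.1. Fixed topology}}
\smallskip

We use two textbook facts, and include their proofs for completeness.
The first only serves to define $P$; its proof is the usual diagonal
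dominance argument \cite{T}.

\smallskip
\noindent\textbf{Lemma 1.}\quad{\itshape Under (A1), the equation
$H^TP+PH=I_n$ has a unique solution $P$, which is symmetric and positive
definite.}

\smallskip
\noindent\textbf{Proof.} Suppose $H\xi=s\xi$ with $\xi\ne0$ and
$\mathrm{Re}\,s\le0$. Scale $\xi$ so that $\xi_i=1=\max_j|\xi_j|$ for
some $i$. By (\ref{H}), $\sum_{j=0}^na_{ij}(1-\mathrm{Re}\,\xi_j)\le0$,
so $\xi_j=1$ whenever $a_{ij}>0$. Repeating this backwards along a path
from $0$ to $i$ gives $\xi_0=1$, a contradiction. Hence $e^{-tH}$ decays
exponentially, and $P=\int_0^\infty e^{-tH^T}e^{-tH}\,\mathrm dt$ is the
unique solution. $\Box$

\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape Let $\mathrm d\xi=A(t)\xi\,\mathrm
dt+N(t)\,\mathrm dW$, where $A,N$ are deterministic, measurable and
locally bounded, and $\xi(0)$ is square integrable and independent of
the standard Brownian motion $W$. For every symmetric matrix $R$, the
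function $E(\xi^TR\xi)$ is finite and locally absolutely continuous, and
$$
\frac{\mathrm d}{\mathrm dt}E(\xi^TR\xi)=2E(\xi^TRA\xi)+\mathrm{tr}(N^TRN)\quad\text{a.e.}
$$}

\noindent\textbf{Proof.} Let $\dot\Phi=A\Phi$, $\Phi(0)=I$. Then
$\xi(t)=\Phi(t)\big(\xi(0)+\int_0^t\Phi^{-1}N\,\mathrm dW\big)$. The
integrand is deterministic, so by the It\^o isometry $S=E(\xi\xi^T)$ is
$$
S(t)=\Phi(t)\Big(S(0)+\int_0^t(\Phi^{-1}N)(\Phi^{-1}N)^T\,\mathrm ds\Big)\Phi(t)^T.
$$
Thus $\dot S=AS+SA^T+NN^T$. Multiply by $R$ and take the trace. $\Box$

\smallskip
We come to the main result. By Remark 1, it applies in particular under
(A1)--(A4).

\smallskip
\noindent\textbf{Theorem 1.}\quad{\itshape Assume (A1), (A2$'$), (A3)
and (A4). Then the solutions of (\ref{error}) have the following
properties.

\noindent{\upshape(i)} $E\|x^*(t)\|^2\to0$ as $t\to\infty$.

\noindent{\upshape(ii)} If $\int_0^\infty g=\infty$, then
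$E\|\varepsilon(t)\|^2\to0$ as $t\to\infty$.

\noindent{\upshape(iii)} If $\int_0^\infty g<\infty$, then
$\liminf_{t\to\infty}E\|v^*(t)\|^2>0$ for some deterministic
$\varepsilon(0)$.}

\smallskip
\noindent\textbf{Proof of (i) and (ii).} Put $z=\gamma x^*$ and
$w=v^*-\gamma x^*$. Then (\ref{error}) reads
\begin{equation}
\begin{aligned}
\mathrm dz&=\big(-hHz+\gamma g(z+w)\big)\,\mathrm dt+\gamma hG\,\mathrm dW_1,\\
\mathrm dw&=-\gamma g(z+w)\,\mathrm dt+\gamma hG\,(\mathrm dW_2-\mathrm dW_1).
\end{aligned}
\label{zw}
\end{equation}
Let $p=E(z^TPz)$, $q=E(w^TPw)$, $r=E(z^TPw)$ and
$\kappa=\gamma^2\,\mathrm{tr}(G^TPG)$. By Lemmas 1 and 2,
\begin{equation}
\dot p=-hE\|z\|^2+2\gamma g(p+r)+\kappa h^2,\qquad
\dot q=-2\gamma g(q+r)+2\kappa h^2.
\label{pq}
\end{equation}
When these equations are added, $r$ cancels. Since $E\|z\|^2\ge
p/\lambda_{\max}(P)$, we get
\begin{equation}
\dot p+\dot q\le-c\,hp-2\gamma\,gq+3\kappa h^2,
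\label{key}
\end{equation}
where $c=1/\lambda_{\max}(P)-2\gamma\sup(g/h)$ is positive by (A2$'$).
Integrating, and using $p,q\ge0$ and (A4),
\begin{equation}
\int_0^\infty(c\,hp+2\gamma\,gq)\,\mathrm dt\le p(0)+q(0)+3\kappa\int_0^\infty h^2\,\mathrm dt<\infty.
\label{int}
\end{equation}
Now $g/h$ is bounded, $2|r|\le p+q$, and $E\|z\|^2\le
p/\lambda_{\min}(P)$. So by (\ref{pq}), $|\dot p|$ and $|\dot q|$ are at
most a constant times the integrable function $hp+gq+h^2$. Hence $p$ and
$q$ have limits at infinity. By (\ref{int}), the limit of $p$ is $0$
because $\int h=\infty$, and the limit of $q$ is $0$ if $\int g=\infty$.
As $P$ is positive definite, $x^*=z/\gamma$ and $v^*=z+w$, this proves
(i) and (ii). $\Box$

\smallskip
This completes the proof of convergence. Part (iii) shows that the
condition in (ii) cannot be removed.

\smallskip
\noindent\textbf{Proof of (iii).} Write $|\xi|_P=(\xi^TP\xi)^{1/2}$, and
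fix $T$ with $\gamma\int_T^\infty g\le\frac14$. The means $\bar z=Ez$
and $\bar w=Ew$ solve (\ref{zw}) with $G=0$. By solving this linear
ordinary differential equation backwards, choose a deterministic
$\varepsilon(0)$ such that $\bar z(T)=0$ and $|\bar w(T)|_P=1$.
Inequality (\ref{key}) with $G=0$ shows that $|\bar z|_P^2+|\bar w|_P^2$
is nonincreasing. So on $[T,\infty)$ we have $|\dot{\bar w}|_P=\gamma
g|\bar z+\bar w|_P\le2\gamma g$, and therefore $|\bar w|_P\ge\frac12$.
Since $\bar z\to0$ by (i), Jensen's inequality gives
$$
\liminf_{t\to\infty}E|v^*|_P^2\ge\liminf_{t\to\infty}|\bar z+\bar w|_P^2\ge\tfrac14.\qquad\Box
$$

\noindent\textbf{Remark 2.}\quad{\itshape The Lyapunov function of
\cite{S} equals $(1-\gamma^2)|x^*|_P^2+|w|_P^2$, and that of \cite{HHG}
is the same with $P=I_n$. Ours is $\gamma^2|x^*|_P^2+|w|_P^2$. The
weight $\gamma^2$ is the one for which the terms $z^TPw$ cancel.}

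\smallskip
\noindent\textbf{Remark 3.}\quad{\itshape The proof in \cite{S} needs a
lower bound $\rho>0$, uniform in $t$, for the eigenvalues of a symmetric
matrix having $2\gamma(g/h)P$ as a diagonal block. Such a bound forces
$\inf g/h>0$, and then $\int g=\infty$ by (A3). So part (ii) contains
every case to which that proof applies.}

\smallskip
\noindent\textbf{Remark 4.}\quad{\itshape In case (ii) we also have
$\varepsilon(t)\to0$ almost surely, a mode of convergence left for
future work in \cite{S}. By It\^o's formula and the calculation leading
to (\ref{key}), the process
$U(t)=|z|_P^2+|w|_P^2+3\kappa\int_t^\infty h^2$ has nonpositive drift.
It is nonnegative and continuous with $EU(0)<\infty$, so it is a
supermartingale and converges almost surely. The limit is $0$ because
$EU(t)\to0$.}

\bigskip
\noindent{\large\textbf{3.2. Switching topology}}
\smallskip

Now let a deterministic, measurable signal $\sigma(t)$ select the
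digraph $\overline{\mathcal G}_{\sigma(t)}$ from a finite family. The
errors satisfy (\ref{error}) with $H=H_{\sigma(t)}$ and
$G=G_{\sigma(t)}$. The next fact is known \cite{HH}; again we include
the proof.

\smallskip
\noindent\textbf{Lemma 3.}\quad{\itshape If $\mathcal G$ is balanced and
vertex $0$ is globally reachable in $\overline{\mathcal G}$, then
$H+H^T$ is positive definite.}

\smallskip
\noindent\textbf{Proof.} For $\xi\in\mathbb R^n$, balance and (\ref{H})
give
$$
\xi^T(H+H^T)\xi=\sum_{i,j=1}^na_{ij}(\xi_i-\xi_j)^2+2\sum_{i=1}^na_{i0}\xi_i^2.
$$
If this vanishes, then $\xi$, extended by $\xi_0=0$, is constant along
every path from $0$. Hence $\xi=0$. $\Box$

\smallskip
If Lemma 3 applies at all times, then
$\mu:=\min_{t\ge0}\lambda_{\min}(H_{\sigma(t)}+H_{\sigma(t)}^T)$ is
positive, the family being finite. The gain condition becomes

\smallskip
\noindent\textbf{(A5$'$)}\quad $\inf_{t\ge0}\frac{h(t)}{g(t)}>\frac{2\gamma}{\mu}$.

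\smallskip
\noindent As in Remark 1, it follows from Assumption (A5) of \cite{S},
which is $\inf h/g>1/(2\gamma(1-\gamma^2)\mu)$ with $0<\gamma<1$.

\smallskip
\noindent\textbf{Theorem 2.}\quad{\itshape Suppose that, for all
$t\ge0$, $\mathcal G_{\sigma(t)}$ is balanced and vertex $0$ is globally
reachable in $\overline{\mathcal G}_{\sigma(t)}$. Under (A3), (A4) and
(A5$'$), conclusions {\upshape(i)--(iii)} of Theorem 1 hold for the
switching system.}

\smallskip
\noindent\textbf{Proof.} Define $p,q,r,\kappa$ as before, with $I_n$ in
place of $P$. By Lemma 2, (\ref{pq}) holds with two changes. First,
$\kappa$ is now a bounded function of $t$. Second, $E\|z\|^2$ is
replaced by $E\big(z^T(H_{\sigma(t)}+H_{\sigma(t)}^T)z\big)$, which lies
between $\mu p$ and a constant multiple of $p$. Thus (\ref{key}) and
(\ref{int}) hold with $c=\mu-2\gamma\sup(g/h)>0$ and with $\sup\kappa$
in place of $\kappa$. Also $|\dot p|$ and $|\dot q|$ are still at most a
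constant times $hp+gq+h^2$. The deductions of (i), (ii) and (iii) from
these facts are unchanged. $\Box$

\bigskip
\noindent{\Large\textbf{4. Numerical example}}
\smallskip

The role of $\int g$ can be checked by hand with a single follower. Take
$n=1$, $a_{10}=1$, $\gamma=\frac12$, $h(t)=\frac1{t+2}$ and any noise
intensity. Then $H=1$, $P=\frac12$, and (A1), (A3), (A4) hold. The
threshold in (A2) is $\frac23$, and the one in (A2$'$) is $\frac12$.

First let $g(t)=\frac1{(t+2)^2}$. Then $h/g\ge2$, so (A2) holds too.
Since $\gamma\int_0^\infty g=\frac14$, the proof of Theorem 1(iii)
applies with $T=0$. After scaling, it shows that the initial value
$x^*(0)=0$, $v^*(0)=1$ gives
$$
\liminf_{t\to\infty}E\,v^*(t)^2\ge\tfrac14.
$$
This is a counterexample to \cite[Theorem 1]{S} as printed. With a
constant switching signal, for which $\mu=2$, it is also one to
\cite[Theorem 2]{S}. The follower still tracks the leader's position, by
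Theorem 1(i).

Next let $g(t)=\frac1{(t+2)\ln(t+3)}$. Then $h/g\ge\ln3>\frac23$ and
$\int g=\infty$, so $E\|\varepsilon(t)\|^2\to0$ by Theorem 1(ii). Here
$g/h\to0$, so this case lies outside the reach of the original argument.

\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

In the coordinates $\gamma x^*$ and $v^*-\gamma x^*$, the mean square
analysis of the protocol of \cite{S} comes down to adding two scalar
equations and integrating. Under the assumptions of that paper, for
fixed as well as balanced switching topologies, the followers track the
leader's position in mean square. Their estimates of $v_0$ converge to
it in mean square from all initial values exactly when $g$ is not
integrable. We have not addressed delays, or switching graphs in which
the leader is reachable only jointly over time.

\end{document}
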